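# REDUCED DICTIONARIES FOR EDGES: THE TRADEOFF BETWEEN SIZE AND SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho's edgelets and wedgelets were designed to be few in number and yet to represent edges with few terms. We determine how far both goals can be met at once. We allow any dictionary of $N$ functions on the unit square and any real coefficients, and we measure error in squared $L^2$ norm.

For a corner between a vertical line and a line with slope in $[-1,1]$, the optimal $m$-term error is $N^{-(1-3^{-m})/2}$, up to a power of $m$ and a factor $\sqrt{\log N}$. For 1-Lipschitz polygonal horizons with $r\ge3$ pieces, reaching error $\delta$ with $L\delta^{-2}$ atoms takes on the order of $1+r\log(1+\log(1/(r\delta))/\log L)$ terms, provided $r\delta$ and $1/L$ are below an absolute constant. With $L$ fixed, a corner therefore costs $\log\log(1/\delta)$ terms, where a wedgelet partition needs $\log(1/\delta)$. We also find the exact order of the optimal error, for all $m$ and $N$, on Lipschitz horizons of Hölder regularity $1\le\alpha\le2$.

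For approximating segments in Hausdorff distance by unions of atoms, we show that edgelets already minimize the product of dictionary size and chain length, up to a constant factor.

*Key words and phrases.* Edgelets, wedgelets, nonlinear approximation, redundancy, cell sampling, spread families.

## 1. Introduction

Suppose we must fix a list $\mathcal D$ of functions in $L^2[0,1]^2$, called atoms, and then approximate every image in a class $\mathcal F$ using at most $m$ of them. The worst-case squared error is

$$e(\mathcal F;m,\mathcal D)=\sup_{f\in\mathcal F}\ \min_{S\subset\mathcal D,\ \#S\le m}\operatorname{dist}(f,\operatorname{span}S)^2 .$$

We study the best that a list of given length can do,

$$e(\mathcal F;m,N)=\inf_{\#\mathcal D\le N}e(\mathcal F;m,\mathcal D).\tag{1.1}$$

We also write $m(\mathcal F;\delta,N)$ for the least $m$ at which some dictionary of at most $N$ atoms has error at most $\delta$. Nothing is assumed about the shape of the atoms, their conditioning or the size of the coefficients.

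Our images are black and white. A horizon $H:[0,1]\to[0,1]$ defines the image $f_H=1_{\{x_2\ge H(x_1)\}}$. Call an affine function $\ell$ *admissible* if its slope lies in $[-1,1]$ and its graph meets the square. We consider three classes.

- $\mathrm{CORNER}$ consists of the functions $1_{\{x_1\le t,\ x_2\ge\ell(x_1)\}}$ with $t\in[0,1]$ and $\ell$ admissible.
- $\mathrm{POLY}(r)$ consists of the $f_H$ with $H$ 1-Lipschitz and piecewise affine with at most $r$ pieces.
- $\mathrm{HORIZ}^\alpha(C_1,C_\alpha)$, $1\le\alpha\le2$, is the class of Donoho [5]. Here $H$ is $C_1$-Lipschitz and $|H'(x)-H'(x')|\le C_\alpha|x-x'|^{\alpha-1}$. For $\alpha=1$ the second condition is replaced by the requirement that $H$ be $C_\alpha$-Lipschitz.

### 1.1. *Reduced dictionaries.*

The construction in [5] starts from an economy. An $n$-by-$n$ grid determines order $n^4$ segments, too many to search. Donoho keeps order $n^2\log n$ of them, the edgelets, and shows that a chain of $O(\log n)$ edgelets follows any segment to within $O(1/n)$ [5, Lemma 2.2]. The associated wedgelets approximate $\mathrm{HORIZ}^\alpha$ with error $O(\delta)$, using $O(\delta^{-1/\alpha})$ terms drawn from $O(\delta^{-2})$ atoms [5, Lemma 3.2 and its proof].

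Each statement exhibits one compromise between size and sparsity. We ask what the best compromise is.

### 1.2. *Dimension and counting.*

Two standard arguments bound (1.1) from below.

The first ignores $m$. A linear space that approximates all straight edges with error $\delta$ has dimension at least $c\delta^{-2}$; compare [17]. This makes

$$L=N\delta^2$$

the natural measure of redundancy.

The second counts descriptions. Roughly, $m\log N$ must exceed the metric entropy of the class. This idea underlies the optimality theory for edge representations under polynomial depth search [6, 9], and the theory of nonlinear Kolmogorov widths [16, 18].

Counting cannot distinguish $N=\delta^{-2}$ from $N=\delta^{-10}$, except in constants. At such sizes it forces only a bounded number of terms per corner. On Hölder horizons it forces at best $\delta^{-1/\alpha}/\log(1/\delta)$ terms. Neither argument measures the price of keeping a dictionary small.

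### 1.3. *The tradeoff.*

We answer four questions.

1. *What can a few terms do for a corner?* For $N\ge2$ and $1\le m\le N$, with $\gamma_m=(1-3^{-m})/2$,
$$c\,m^{-3}(\log N)^{-1/2}N^{-\gamma_m}\le e(\mathrm{CORNER};m,N)\le C\,m^{3/2}N^{-\gamma_m}.\tag{1.2}$$
Each further term closes two thirds of the gap to the limiting exponent $1/2$. To come within logarithmic factors of $N^{-1/2}$, it is necessary and sufficient to use $(1+o(1))\log_3\log N$ terms.

2. *Can many corners share the cost?* Only by a constant factor, as long as $\log L=O(\log(1/(r\delta)))$. If $r\ge3$, $r\delta\le c_0$ and $L=N\delta^2\ge C_0$, where $c_0,C_0$ are absolute constants, then
$$m(\mathrm{POLY}(r);\delta,N)\asymp1+r\log\Big(1+\frac{\log(1/(r\delta))}{\log L}\Big).\tag{1.3}$$

3. *What does redundancy buy for smooth edges?* For $1\le\alpha\le2$ and all $m,N\ge1$,
$$e(\mathrm{HORIZ}^\alpha;m,N)\asymp N^{-1/2}+\big(m\log(2+Nm^{-2\alpha})\big)^{-\alpha}.\tag{1.4}$$
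In particular, no dictionary of $O(\delta^{-2})$ atoms reaches error $\delta$ with $o(\delta^{-1/\alpha})$ terms. Saving a large factor $k$ on Donoho's number of terms requires redundancy exponential in $k$.

4. *Can edgelet chains be shortened?* Suppose every segment in the square is within Hausdorff distance $\varepsilon$ of a union of at most $m$ sets from a list of $N$. Then, for small $\varepsilon$,
$$mN\ge c\,\varepsilon^{-2}\log^2(1/\varepsilon).\tag{1.5}$$
Edgelets attain this order.

Section 2 gives the constructions. The lower bounds in (1.2)–(1.4) come from thinning the dictionary at random, at rates matched to the scales of the edge. Sections 3 and 4 develop this method, and Section 5 applies it. Section 6 proves (1.5). Section 7 describes the origins of the ideas we borrow.

Logarithms are natural unless a base is shown, and $|X|$ is Lebesgue measure. The positive constants $c,C$ may change from line to line. They are absolute, except that for $\mathrm{HORIZ}^\alpha$ they may depend on $\alpha,C_1,C_\alpha$.

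## 2. Graded dictionaries

Wedgelets use the same precision $\delta$ at every scale. In $L^2$, however, a piece of edge of length $s$ need only be placed to within $\delta/s$. We spend the saving on a finer choice of endpoints, so that the scales can decrease doubly exponentially.

All our atoms are *slabs* $1_{\{x_1\in I,\ x_2\ge G(x_1)\}}$, where $I$ is an interval. We add slabs over disjoint intervals, so the squared error on those intervals is at most the $L^1$ distance between the horizons.

On an interval of length at most $s$, every admissible line is uniformly within $\rho\le1$ of one of

$$O(\rho^{-1}+s\rho^{-2})\tag{2.1}$$

lines. To see this, round its value at the left endpoint to $\rho\mathbb Z$ and its slope to $(\rho/s)\mathbb Z$.

LEMMA 2.1. *The upper bound in* (1.2) *holds.*

PROOF. Let $0<\delta\le1$ and $\Lambda=\delta^{-2/(3^m-1)}$. Define

$$\beta_j=\Lambda^{-(3^j-1)/2},\qquad\text{so that}\quad\beta_0=1,\quad\beta_{j+1}=\beta_j^3/\Lambda .\tag{2.2}$$

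Then $\beta_m=\delta$. Let $s_j$ be the power of 2 in $(\beta_j/2,\beta_j]$.

Given a corner $(\ell,t)$, put $t_0=0$ and $t_j=s_j\lfloor t/s_j\rfloor$ for $j\ge1$. For $0\le j<m$, use the slab over $(t_j,t_{j+1}]$, with $\ell$ rounded to precision $\rho_j=\delta/\beta_j$. Each slab contributes error at most $\delta$, and so does the omitted strip over $(t_m,t]$.

The point $t_{j+1}$ determines $t_j$ and has $O(1/\beta_{j+1})$ possible values. Also $\beta_j/\rho_j=\beta_j^2/\delta\ge\beta_{j+1}/\delta\ge1$. By (2.1), the number of atoms at level $j$ is

$$O\big(\beta_{j+1}^{-1}\beta_j\rho_j^{-2}\big)=O(\Lambda\delta^{-2})=O(\delta^{-1/\gamma_m}).$$

Take $\delta=(Cm/N)^{\gamma_m}$. The error is at most $(m+1)\delta$. If this $\delta$ exceeds 1, use the zero approximant. □

LEMMA 2.2. *Under the conditions stated there, the upper bound in* (1.3) *holds.*

PROOF. Put $\Delta=\log(1/(r\delta))$. It is enough to obtain error $O(\delta)$ with $O(L\delta^{-2})$ atoms, since we may then rescale $\delta$ and $L$ by constants. Add knots at the multiples of $1/r$. The horizon now has at most $2r$ pieces, each of length at most $1/r$.

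*Case* $\log L\le6\Delta$. Set $B=\lfloor\sqrt L\rfloor\ge2$ and

$$a_0=0,\quad a_{j+1}=a_j+1+\lfloor a_j/8\rfloor,\quad\beta_j=B^{-a_j},\quad s_j=\beta_j/r,\quad\rho_j=\delta\beta_j^{-1/2}.$$

Let $J$ be the first index with $s_J\le\delta$. Since $a_j$ grows geometrically, $J\le C\log(1+\Delta/\log L)$.

Round the knots down to $s_J\mathbb Z$, keeping the line on each piece. This moves the horizon by at most $2\delta$.

For a piece over $I$, let $I_0=\emptyset$, and for $j\ge1$ let $I_j$ be the union of the cells of the grid $s_j\mathbb Z$ that lie in $I$. Then $I_J=I$. Each $I_{j+1}\setminus I_j$ is a union of at most two intervals of length at most $s_j$, with endpoints in $s_{j+1}\mathbb Z$. On these intervals, round the line to precision $\rho_j$.

This uses at most $4rJ$ slabs. The error is at most $2\delta+4r\sum_js_j\rho_j=O(\delta)$. For $j<J$ we have $s_j>\delta$, so by (2.1) the number of atoms at level $j$ is at most

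$$C\Big(\frac{s_j}{s_{j+1}}\Big)^2\Big(\frac1{s_j\rho_j}+\frac1{\rho_j^2}\Big)\le CB^2\beta_j^{-1/4}\cdot\beta_j^{1/2}\delta^{-2}.$$

The sum over $j$ is $O(L\delta^{-2})$.

*Case* $\log L>6\Delta$. Round the interior knots, and then the values of $H$ at all knots, to $\delta\mathbb Z$. Linear interpolation gives a polygon within $O(\delta)$ of $H$.

Take as atoms the slabs spanning at most $k=\lfloor\log L/(3\Delta)\rfloor$ consecutive pieces. The first vertex has $O(\delta^{-2})$ possible values. Each later step, including the option of stopping, has $O((r\delta)^{-2})\le e^{3\Delta}$. So there are $O(L\delta^{-2})$ atoms, and $\lceil2r/k\rceil\le1+Cr\Delta/\log L$ terms suffice. □

LEMMA 2.3. *The upper bound in* (1.4) *holds.*

PROOF. Let $0<\delta\le1$, $M=\lceil\delta^{-1/\alpha}\rceil$ and $k=\lceil M/m\rceil$. Round the values $H(i/M)$ to $\delta\mathbb Z$ and interpolate linearly. The uniform error is $O(\delta)$.

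A rounded value has $O(1/\delta)$ possibilities, a first difference has $O(1/(M\delta))$, and a second difference has $O(1)$. Split the $M$ cells into at most $m$ fixed blocks of at most $k$ cells, and use one slab per block. There are at most $M$ blocks, so at most $K^k\delta^{-2}$ atoms occur, for a constant $K$.

Put $\lambda=\log(2+Nm^{-2\alpha})$ and $\delta=A(N^{-1/2}+(m\lambda)^{-\alpha})$. We may assume $\delta\le1$. Then

$$k\le2+A^{-1/\alpha}\lambda,\qquad N\delta^2\ge A^2\max\{1,(e^\lambda-2)\lambda^{-2\alpha}\}\ge cA^2e^{\lambda/2}.$$

For a large constant $A$, this gives $K^k\delta^{-2}\le N$. □

## 3. Random subdictionaries

Now let $\mathcal D$ be any dictionary with $\#\mathcal D\le N$ and $e(\mathcal F;m,\mathcal D)\le\delta$. Fix an ordering of the subsets of $\mathcal D$. The *support* of $f\in\mathcal F$ is the first subset of size at most $m$ whose span is within $\sqrt\delta$ of $f$. This choice is measurable in $f$.

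A *$p$-sample* is a random subset of $\mathcal D$ that contains each atom independently with probability $p$. A thin sample spans a space too small to resolve a typical edge. On the other hand, if supports are short, a sample together with a few further atoms contains many of them. The lemmas below quantify these opposing facts. They are proved in Section 4.

### 3.1. *Probing an edge.*

For $0<\rho\le1/8$, define

$$Qf(x_1,x_2)=f(x_1,x_2+\rho)-2f(x_1,x_2)+f(x_1,x_2-\rho)$$

when $1/8\le x_2\le7/8$, and $Qf=0$ elsewhere. Then $\|Q\|\le4$. Let $h=1_{[-1,0)}-1_{[0,1)}$. If $1/4\le H\le3/4$, then

$$Qf_H=h\big((x_2-H(x_1))/\rho\big),\qquad\|Qf_H\|^2=2\rho .$$

Our *random line* is $\ell(x)=a+bx$, with $a$ and $b$ independent and uniform on $[7/16,9/16]$ and $[-b_0,b_0]$. We take $b_0=1/16$, except that for $\mathrm{HORIZ}^\alpha$ we take $b_0=\min(1/16,C_1/2,C_\alpha/2)$. Thus $3/8\le\ell\le5/8$.

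For an interval $I\subset[0,1]$, define the unit vector

$$\psi_I=(2\rho|I|)^{-1/2}\,1_I(x_1)\,h\big((x_2-\ell(x_1))/\rho\big).$$

Write $P_V$ for orthogonal projection on $V$.

LEMMA 3.1. *Let $V$ be a finite-dimensional subspace and $\mathcal I$ a finite family of disjoint intervals, both independent of $\ell$. Then*

$$\tau:=\sum_{I\in\mathcal I}|I|\,\|P_V\psi_I\|^2\qquad\text{satisfies}\qquad\mathbb E\tau\le C\rho^2\,\mathbb E\dim V .$$

For example, suppose $\mathcal F$ contains every $f_\ell$ and $\delta\le1/128$. Take $\rho=16\delta$ and $V=Q\operatorname{span}\mathcal D$. The vector $Qf_\ell$ has squared norm $32\delta$ and squared distance at most $16\delta$ from $V$. So $\|P_V\psi_{[0,1]}\|^2\ge1/2$, and we recover the dimension bound

$$N\delta^2\ge c.\tag{3.1}$$

For larger $\delta$ this bound is trivial.

Next suppose that all intervals of $\mathcal I$ have the same length $s$. The *signature* of a horizon $1/4\le H\le3/4$ is the vector

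$$v(H)=\big((2\rho s)^{-1/2}\langle Qf_H,\psi_I\rangle\big)_{I\in\mathcal I}.$$

Its $I$th entry is 1 if $H=\ell$ on $I$, and 0 if $H\ge\ell+2\rho$ on $I$.

LEMMA 3.2. *Fix $\ell$, an integer $d\ge1$, and sets $W,S\subset\mathcal D$ with $\#S\le m$. Define $\tau$ using $V=Q\operatorname{span}W$. There is a subspace $Y\subset\mathbb R^{\mathcal I}$ of dimension at most $m+d$ such that*

$$\operatorname{dist}(v(H),Y)\le\sqrt{\frac{\tau}{ds^2}}+\sqrt{\frac{8\delta}{\rho s}}$$

*whenever $1/4\le H\le3/4$ and $f_H$ is within $\sqrt\delta$ of $\operatorname{span}(S\cup W)$.*

### 3.2. *Hiding a support.*

Let $\omega=(\omega_1,\dots,\omega_J)$ be uniform on a finite product $\Omega_1\times\dots\times\Omega_J$. To each $\omega$ attach a set $S(\omega)\subset\mathcal D$ of size at most $m$. Let $1>p_1>\dots>p_J>0$, and let $W_j$ be a $p_j$-sample independent of $\omega$.

Call $\omega_j'\in\Omega_j$ a *candidate at level $j$* if, for some $\omega'_{j+1},\dots,\omega'_J$,

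$$S(\omega_1,\dots,\omega_{j-1},\omega_j',\dots,\omega'_J)\subset S(\omega)\cup W_j .$$

Let $\mathcal L_j$ be the set of candidates. It contains $\omega_j$.

LEMMA 3.3. *In this setting,*

$$\sum_{j=1}^J\frac{\mathbb E\log(\#\Omega_j/\#\mathcal L_j)}{\log(1/p_j)}\le m .$$

The levels add, even though an atom of an arbitrary dictionary belongs to no particular scale. This addition will produce the iterated logarithm in (1.3).

## 4. Proofs of key lemmas

### 4.1. *Proof of Lemma* 3.1.

Condition on $V$ and $\mathcal I$, and sum over an orthonormal basis of $V$. It suffices to prove that

$$\mathbb E\,|I|\langle\phi,\psi_I\rangle^2\le C\rho^2\int_{I\times[0,1]}\phi^2\qquad\text{for every }\phi .$$

Extend $\phi$ by zero, and put

$$F(a,b)=\int_I\!\int\phi(x,y)\,h\big((y-a-bx)/\rho\big)\,dy\,dx .$$

Then $|I|\langle\phi,\psi_I\rangle^2=F^2/(2\rho)$. Let $\hat\phi(x,\eta)$ be the Fourier transform in the second variable. Plancherel's theorem, first in $a$ and then in $b$, gives

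$$\begin{aligned}\iint_{\mathbb R^2}F^2\,da\,db&=\frac{\rho^2}{2\pi}\iint|\hat h(\rho\eta)|^2\Big|\int_I\hat\phi(x,\eta)e^{ibx\eta}dx\Big|^2db\,d\eta\\&=\rho^3\int\frac{|\hat h(\rho\eta)|^2}{|\rho\eta|}\int_I|\hat\phi(x,\eta)|^2\,dx\,d\eta .\end{aligned}$$

Since $|\hat h(\xi)|\le\min(2,|\xi|)$, this is at most $C\rho^3\int_{I\times[0,1]}\phi^2$. The density of $(a,b)$ is bounded, so the claim follows. □

### 4.2. *Proof of Lemma* 3.2.

The map $Tg=(\langle g,\psi_I\rangle)_I$ is a contraction, and $TP_V$ has squared Hilbert–Schmidt norm $\tau/s$. Keeping its $d$ largest singular values gives an operator $T_d$ of rank at most $d$ with $\|TP_V-T_d\|^2\le\tau/(sd)$.

Let $V'$ be the orthogonal complement of $V$ in $Q\operatorname{span}(S\cup W)$, so that $\dim V'\le m$. Put $Y=\operatorname{range}T_d+TV'$. We can write $Qf_H=P_VQf_H+g+g'$ with $g\in V'$ and $\|g'\|\le4\sqrt\delta$. Hence

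$$\operatorname{dist}(TQf_H,Y)\le\sqrt{\tau/(sd)}\,\sqrt{2\rho}+4\sqrt\delta .$$

Divide by $\sqrt{2\rho s}$. □

### 4.3. *Proof of Lemma* 3.3.

We first need a contraction inequality. Let $0<p<p'<1$, and put

$$\theta=\frac{1-p'}{1-p},\qquad\eta=\frac{\log p'}{\log p}<1 .$$

Let $U$ be any random subset of $\mathcal D$. Form $U'$ by adding each atom independently with probability $1-\theta$. Write $\pi_p$ for the law of a $p$-sample and $\mathrm{KL}$ for relative entropy. We claim that

$$\mathrm{KL}(U'\,\|\,\pi_{p'})\le\eta\,\mathrm{KL}(U\,\|\,\pi_p).\tag{4.1}$$

Consider a single atom. An inclusion probability $x$ becomes $x'=1-\theta(1-x)$. With $\mathrm{kl}$ the binary relative entropy, let

$$g(x)=\eta\,\mathrm{kl}(x\|p)-\mathrm{kl}(x'\|p').$$

Then $g(p)=g'(p)=g(1)=0$, and

$$g''(x)=\frac{\eta x'-\theta x}{x\,x'(1-x)} .$$

The numerator is affine in $x$, strictly decreasing, and positive at 0. So $g$ is convex on some $[0,x_*]$ and strictly concave on $[x_*,1]$. We must have $p<x_*$, since otherwise $g(1)<0$. Convexity now gives $g\ge0$ on $[0,x_*]$, and concavity gives $g\ge0$ on $[x_*,1]$.

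For many atoms, let $\xi_k,\xi_k'$ be the indicators of the $k$th atom in $U,U'$. Given $\xi_{<k}$, the variable $\xi_k'$ is independent of $\xi'_{<k}$. The chain rule, convexity and the one-atom case yield

$$\begin{aligned}\mathrm{KL}(U'\|\pi_{p'})&\le\sum_k\mathbb E\,\mathrm{kl}\big(\mathbb P(\xi'_k=1\mid\xi_{<k})\,\|\,p'\big)\\&\le\eta\sum_k\mathbb E\,\mathrm{kl}\big(\mathbb P(\xi_k=1\mid\xi_{<k})\,\|\,p\big).\end{aligned}$$

This is (4.1).

Now let $U_j=S(\omega)\cup W_j$ and $\lambda_j=\log(1/p_j)$. Let $D_{j,i}$ be the expected relative entropy, with respect to $\pi_{p_j}$, of the conditional law of $U_j$ given $\omega_1,\dots,\omega_i$. The list $\mathcal L_j$ contains $\omega_j$ and is a function of $(U_j,\omega_{<j})$. In terms of conditional mutual information, therefore,

$$\mathbb E\log(\#\Omega_j/\#\mathcal L_j)\le I(\omega_j;U_j\mid\omega_{<j})=D_{j,j}-D_{j,j-1}.$$

Applying (4.1) conditionally on $\omega_1,\dots,\omega_j$ gives $D_{j,j}/\lambda_j\le D_{j+1,j}/\lambda_{j+1}$. The sum in the lemma thus telescopes to at most $D_{J,J}/\lambda_J$.

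Finally, given $\omega$, the law of $U_J$ is $\pi_{p_J}$ conditioned on containing $S(\omega)$. Hence $D_{J,J}=\lambda_J\,\mathbb E\#S(\omega)\le\lambda_Jm$. □

## 5. Main results

We now show that the graded dictionaries cannot be substantially improved.

THEOREM 5.1. *For all $N\ge2$ and $1\le m\le N$, the class* CORNER *obeys* (1.2).

THEOREM 5.2. *There are absolute constants $c_0,C_0>0$ such that* (1.3) *holds whenever $r\ge3$, $0<r\delta\le c_0$ and $L=N\delta^2\ge C_0$.*

THEOREM 5.3. *Let $1\le\alpha\le2$ and $C_1,C_\alpha>0$. Then $\mathrm{HORIZ}^\alpha(C_1,C_\alpha)$ obeys* (1.4) *for all $m,N\ge1$.*

Only the lower bounds remain to be proved. For corners we want the exact exponent, so we track the atoms that different supports have in common. For the other two classes we combine Lemmas 3.1–3.3. In each proof, $\mathcal D$ has at most $N$ atoms and $m$-term error at most $\delta$.

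### 5.1. *Proof of Theorem* 5.1.

Put

$$q=4m,\qquad K=256(2q+1),\qquad K'=4m(q+1)(2q+1),$$

and assume $8K\delta\le1$. Define $\beta_j$ by (2.2), now with $\Lambda=(8K\delta)^{-2/(3^m-1)}$, so that $\beta_m=8K\delta$. For $0\le j<m$, let

$$\kappa_j=\beta_j/\beta_{j+1}=\Lambda\beta_j^{-2},\qquad\rho_j=K\delta/\beta_j\le1/8,\qquad p_j=\min(1,K'/\kappa_j).$$

The $\kappa_j$ are nondecreasing. At level $j$ we use $Q$ and $\psi_I$ with $\rho=\rho_j$. Let $W_j$ be a $p_j$-sample independent of $\ell$, and let $V_j=Q\operatorname{span}W_j$.

*Step 1: the samples resolve little of the line.* Consider the dyadic intervals $I$ with $|I|\ge\delta$ and $\|P_{V_j}\psi_I\|\ge1/32$. Let $G_j$ be the union of their concentric dilates by the factor 128. Applying Lemma 3.1 to each dyadic generation gives

$$\mathbb E|G_j|\le C\rho_j^2p_jN\log(1/\delta)\le CK^2K'\delta^2\Lambda^{-1}N\log(1/\delta).\tag{5.1}$$

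The set $G_j$ contains every interval $I$, dyadic or not, with $|I|\ge64\delta$ and $\|P_{V_j}\psi_I\|\ge1/2$. To see this, choose a dyadic length in $(|I|/64,|I|/32]$. The dyadic intervals $I'\subset I$ of that length number fewer than 64, and they cover all but $1/16$ of $I$. Therefore

$$\tfrac12\le\tfrac14+\sum_{I'}\sqrt{|I'|/|I|}\;\|P_{V_j}\psi_{I'}\|\le\tfrac14+8\max_{I'}\|P_{V_j}\psi_{I'}\| .$$

So one of the $I'$ contributes to $G_j$, and its dilate contains $I$.

*Step 2: grouping the supports.* Fix $\ell$. Let $f_t$ be the corner $(\ell,t)$, and let $S(t)$ be its support.

Start with $X^*=[0,1]$. While $|X^*|\ge1/2$, choose an inclusion-maximal $T\subset\mathcal D$, of size $j\le m$, for which

$$X=\{t\in X^*:T\subset S(t)\}\quad\text{has measure at least }\beta_j/2 .$$

The empty set qualifies, so such a $T$ exists. Call $X$ a *group* with *core* $T$, and remove it from $X^*$.

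The process stops after finitely many steps. The groups are disjoint and have total measure at least $1/2$. If $j<m$, maximality implies that every nonempty $A\subset\mathcal D\setminus T$ satisfies

$$|\{t\in X:A\subset S(t)\}|\le\kappa_j^{-\#A}\,|X| .\tag{5.2}$$

Indeed, the left side is zero if $j+\#A>m$. Otherwise it is less than $\beta_{j+\#A}/2\le\kappa_j^{-\#A}\beta_j/2$.

Cut $X$ into consecutive parts $X_0,\dots,X_{2q}$ of equal measure. For any points $t_i\in X_{2i}$, $0\le i\le q$, the intervals $I_i=(t_{i-1},t_i]$ are disjoint, and

$$I_i\supset X_{2i-1},\qquad|I_i|\ge128\beta_j/K\ge1024\,\delta .\tag{5.3}$$

This rules out $j=m$. In that case the $4m$ orthogonal functions $f_{t_i}-f_{t_{i-1}}$, each of squared norm at least $384\delta$, would all have squared distance at most $4\delta$ from $\operatorname{span}T$. By Bessel's inequality, no space of dimension at most $m$ allows this.

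*Step 3: a sample completes supports throughout a group.* Take a group with core size $j<m$. We claim that, with probability at least $1/2$, every $X_{2i}$ contains a point $t_i$ with $S(t_i)\subset T\cup W_j$.

This is clear if $p_j=1$. Otherwise put $A(t)=S(t)\setminus T$ and

$$Z_i=\frac1{|X_{2i}|}\int_{X_{2i}}p_j^{-\#A(t)}\,1_{\{A(t)\subset W_j\}}\,dt .$$

Then $\mathbb EZ_i=1$, and $\mathbb EZ_i^2$ is the average of $p_j^{-\#(A(t)\cap A(t'))}$ over $t,t'\in X_{2i}$. Fix $t$, sum over the possible intersections, and use (5.2) with $p_j\kappa_j=K'$. This gives

$$\operatorname{Var}Z_i\le(2q+1)\big((1+1/K')^m-1\big)\le\frac{2m(2q+1)}{K'}=\frac1{2(q+1)} .$$

Chebyshev's inequality and a union bound prove the claim.

*Step 4: the samples must resolve much of the line.* On the event of Step 3, the vector

$$Q(f_{t_i}-f_{t_{i-1}})=(2\rho_j|I_i|)^{1/2}\psi_{I_i}$$

is within $8\sqrt\delta$ of $V_j+Q\operatorname{span}T$. By (5.3), its squared norm is at least $256\delta$. So $\psi_{I_i}$ has squared projection at least $3/4$ on that space. The $\psi_{I_i}$ are orthonormal and the core adds at most $m$ dimensions, whence

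$$\sum_{i=1}^q\|P_{V_j}\psi_{I_i}\|^2\ge3q/4-m=q/2 .$$

At least $q/3$ of the terms are therefore at least $1/4$. By Step 1, the corresponding intervals lie in $G_j$. By (5.3), $|G_j\cap X|\ge|X|/9$.

Summing over groups and averaging over $\ell$ gives $\sum_{j<m}\mathbb E|G_j|\ge1/36$. Comparing with (5.1), we find

$$(8K\delta)^{-1/\gamma_m}=\Lambda(8K\delta)^{-2}\le Cm^4N\log(1/\delta).$$

Since $\gamma_m\le1/2$, it follows that

$$\delta\sqrt{\log(1/\delta)}\ge c\,m^{-3}N^{-\gamma_m}.\tag{5.4}$$

Now take $\delta=c_1m^{-3}(\log N)^{-1/2}N^{-\gamma_m}$ with $c_1$ small. Then $8K\delta\le1$. Because $m\le N$, we also have $\log(1/\delta)\le C\log(1/c_1)\log N$. For a sufficiently small absolute $c_1$, (5.4) fails. So no dictionary attains this error. □

### 5.2. *Proof of Theorem* 5.2.

Clearly $m\ge1$. Put

$$R=\lfloor r/3\rfloor,\qquad\mu=m/R,\qquad\Delta=\log(1/(r\delta)),\qquad B=\lceil(10\cdot5^\mu)^4\rceil,$$

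and, with $A=12800$,

$$s_j=(8B)^{-j}/R,\qquad\rho_j=A\delta(8B)^j .$$

Let $J$ be the largest integer with $\rho_J\le s_J/12$. If $c_0$ is small, then $J\ge0$ and

$$(J+1)\log B\ge c\Delta,\qquad\log B\le C(1+\mu).\tag{5.5}$$

If $J=0$, then (5.5) gives $\mu\ge c\Delta$, because $\Delta$ is large. This is more than we need, so assume $J\ge1$.

*The test horizons.* We place a kink in each of $R$ equal cells, at a position written with $J$ digits. Let $\omega_j=(\omega_{ij})_{i\le R}$ range over $\Omega_j=\{1,\dots,B\}^R$, and set

$$t_i^{(j)}=\frac{i-1}R+\sum_{k\le j}2\omega_{ik}s_k,\qquad t_i=t_i^{(J)} .$$

Since $\sum_{k>j}2Bs_k\le s_j/3$, we have $0\le t_i-t_i^{(j)}\le s_j/3$. In particular, $t_i$ lies in the first third of its cell.

Let $H_\omega$ be the random line $\ell$ plus, for each $i$, the nonnegative tent on $[t_i,i/R]$ with slopes $\pm1/4$. Its image belongs to $\mathrm{POLY}(r)$, and $1/4\le H_\omega\le3/4$. For fixed $\ell$, let $S(\omega)$ be the support of this image.

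At level $j$, use $\rho=\rho_j$ and the intervals

$$I_{ik}=t_i^{(j-1)}+[(2k-1)s_j,\ 2ks_j],\qquad i\le R,\ k\le B .$$

They depend only on $\omega_{<j}$, and they lie in the first thirds of the cells. If $k\le\omega_{ij}$, then $H_\omega=\ell$ on $I_{ik}$. If $k>\omega_{ij}$, then $I_{ik}$ begins at least $2s_j/3$ beyond $t_i$, so $H_\omega-\ell\ge s_j/6\ge2\rho_j$ there. The signature is therefore $v_{ik}=1_{\{k\le\omega_{ij}\}}$.

*There are few candidates.* Take $p_j=c_1L^{-1}(8B)^{-4j}$, with $c_1$ a small constant. By Lemma 3.1 and Markov's inequality, with probability at least $1/2$ we have $\tau\le(8B)^{-2j}/1600$. On that event, apply Lemma 3.2 with $d=R$. The signatures of all candidates lie within

$$\sqrt R\,\big((8B)^j\sqrt\tau+\sqrt{8/A}\big)\le\sqrt R/20$$

of one subspace of dimension at most $m+R$.

The map $v\mapsto(v_{ik}-v_{i,k+1})$, with $v_{i,B+1}=0$, has norm at most 2. It sends the signature of a candidate $\omega'_j$ to $(1_{\{k=\omega'_{ij}\}})_{i,k}$. These vectors have norm $\sqrt R$, and they lie within $\sqrt R/10$ of a subspace of dimension at most $m+R$.

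If two candidates differ in at least $R/4$ coordinates, their projections on this subspace are at least $\sqrt{R/2}-\sqrt R/5\ge\sqrt R/2$ apart. By comparing volumes, a maximal family of such mutually distant candidates has at most $5^{m+R}$ members. Every candidate differs from some member in fewer than $R/4$ coordinates. Hence

$$\#\mathcal L_j\le5^{m+R}\,2^RB^{R/4}\le B^{R/2}.$$

*Adding the levels.* Apply Lemma 3.3 for each $\ell$ and average. Each numerator is at least $(R/4)\log B$, so

$$\mu\ge c\sum_{j=1}^J\frac{\log B}{\log L+j\log B}\ge c\log\Big(1+\frac{J\log B}{\log L+\log B}\Big).$$

By (5.5), $J\log B\ge c\Delta$ and $\log L+\log B\le C(1+\mu)\log L$. Therefore

$$\Delta/\log L\le C(1+\mu)(e^{C\mu}-1)\le e^{C'\mu}-1 .$$

This says that $m\ge cr\log(1+\Delta/\log L)$. □

### 5.3. *Proof of Theorem* 5.3.

Here one level suffices. We show that, for $\delta$ below a small constant $\delta_0\le1$,

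$$m\log(2+N\delta^2)\ge c\,\delta^{-1/\alpha}.\tag{5.6}$$

Put $\rho=16\cdot26^2\,\delta$ and $M=\lfloor c_1\rho^{-1/\alpha}\rfloor$. Fix a smooth function $0\le\varphi\le1$, supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. For $\omega\in\{0,1\}^M$, let

$$H_\omega(x)=\ell(x)+2\rho\sum_{k=1}^M(1-\omega(k))\,\varphi(Mx-k+1).$$

Choose $c_1$ small, and then $\delta_0$ small. These horizons are then in the class, they lie between $1/4$ and $3/4$, and $M\ge40$.

Let $\mathcal I$ consist of the middle halves of the $M$ cells. Then $s=1/(2M)$ and $v(H_\omega)=\omega$. We may assume $m\le M/40$, since otherwise (5.6) holds.

Take $p=c_2/(2+N\delta^2)$ with $c_2$ small. By Lemma 3.1, with probability at least $1/2$ we have $320\tau\le26^{-2}$. On that event, apply Lemma 3.2 with $d=\lfloor M/40\rfloor\ge M/80$. It places all candidates within $\sqrt M/13$ of a subspace of dimension at most $M/20$.

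The ball of radius $\sqrt M$ in this subspace is covered by $27^{M/20}$ balls of radius $\sqrt M/13$. Two candidates whose projections lie in the same small ball differ in at most $16M/169<M/10$ coordinates. A Hamming ball of radius $M/10$ has at most $2^{0.47M}$ points. So the number of candidates is at most

$$27^{M/20}\,2^{0.47M}\le2^{3M/4}.$$

Lemma 3.3 with $J=1$, averaged over $\ell$, gives $m\log(1/p)\ge(M/8)\log2$. This proves (5.6).

Finally, put $\lambda=\log(2+Nm^{-2\alpha})$. If $\delta\ge\delta_0m^{-\alpha}$, then $\delta\ge c(m\lambda)^{-\alpha}$ because $\lambda\ge\log2$. Otherwise $N\delta^2\le Nm^{-2\alpha}$, and (5.6) gives the same conclusion. The term $N^{-1/2}$ comes from (3.1). □

## 6. Edgelet chains

Hausdorff distance requires short pieces to be placed as accurately as long ones. The saving of Section 2 is then unavailable, and the dyadic design of [5] is optimal.

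THEOREM 6.1. *Let $\mathcal E$ consist of $N$ nonempty compact planar sets. Suppose that every segment in $[0,1]^2$ is within Hausdorff distance $\varepsilon$ of a union of at most $m$ members of $\mathcal E$. If $\varepsilon$ is below an absolute constant, then* (1.5) *holds.*

Thus, at accuracy $O(1/n)$, a list of $O(n^2\log n)$ atoms needs chains of length at least $c\log n$. Conversely, chains of length $O(\log n)$ need at least $cn^2\log n$ atoms.

PROOF. Put $L=N\varepsilon^2$ and $d(A)=\max(\operatorname{diam}A,\varepsilon)$. Draw $z$ uniformly from $[1/4,3/4]^2$ and $u$ uniformly from the unit circle. Consider the segment $\sigma=\{z-yu:0\le y\le1/4\}$.

Say that $A$ is *$t$-close* if it lies in the $\varepsilon$-neighborhood of $\sigma$ and $\min_{x\in A}\langle z-x,u\rangle\le t$. For $t\ge\varepsilon$,

$$\mathbb P(A\text{ is }t\text{-close})\le C\varepsilon^2t/d(A).\tag{6.1}$$

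Indeed, $A$ must fit in a strip of width $2\varepsilon$ parallel to $u$, which has probability $O(\varepsilon/d(A))$. Given $u$, the point $z$ must lie in a rectangle of size $(t+\varepsilon)\times2\varepsilon$, determined by a point of $A$ that is extreme in direction $u$.

The $\varepsilon$-neighborhood of $A$ covers length at most $3d(A)$ of $\sigma$. So (6.1) with $t=1$ gives $1/4\le CL$. If $L>\varepsilon^{-1/4}$, the theorem is immediate. We may therefore assume $c\le L\le\varepsilon^{-1/4}$.

Let $s$ range over the $J\asymp\log(1/\varepsilon)$ powers of 2 in $[\varepsilon^{2/3},\varepsilon^{1/3}]$, and define

$$\nu(s)=\varepsilon^2\sum_{A:\,d(A)>s}s/d(A).$$

Since $\sum_s\nu(s)\le2L$, at least $J/2$ scales have $\nu(s)\le4L/J$. At each such scale take $t=c_1sJ/L$, with $c_1$ small. For small $\varepsilon$ we have $2\varepsilon\le t\le1/4$. By (6.1), with probability at least $1/2$ no set with $d(A)>s$ is $t$-close.

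Some segment has this property at $J/4$ or more scales. Let $S\subset\mathcal E$ approximate it, with $\#S\le m$. At each of those scales, the portion $0\le y<t-\varepsilon$ of the segment must be covered by neighborhoods of members of $S$ with $d(A)\le s$. Hence

$$\sum_{A\in S:\,d(A)\le s}\frac{d(A)}s\ge\frac t{6s}=\frac{c_1J}{6L}.$$

Sum over these scales. Each $A\in S$ contributes at most 2 in total, so $2m\ge cJ^2/L$. □

## 7. Discussion

### 7.1. *Remarks.*

7.1.1. *Comparison with wedgelet partitions.* Take $H(x)=1/3+|x-1/3|$. The dyadic square of side $s$ containing the kink also contains a disc of radius $s/3$ about it. On this disc, $f_H$ is the indicator of a quadrant. By scaling and compactness, any function that is constant on each side of a line has squared error at least $cs^2$ there.

An edgelet-decorated partition with error $\delta$ therefore has at least $c\log(1/\delta)$ pieces, at any subpixel resolution. For fixed $r\ge3$, Theorem 5.2 replaces this by order $\log\log(1/\delta)$, using $O(\delta^{-2})$ atoms. It also shows that logarithmic redundancy permits no further reduction in order.

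7.1.2. *Ideal risk.* At noise level $\epsilon$, the continuum analogue of the ideal risk in [5] is $\min_S\{\operatorname{dist}(f,\operatorname{span}S)^2+\epsilon^2\#S\}$. If this is at most $\delta$, then $\delta/\epsilon^2$ terms give error $\delta$. Fix $r\ge3$ and let $N\asymp\epsilon^{-4}\log(1/\epsilon)$. By Theorem 5.2, the best worst-case ideal risk over $\mathrm{POLY}(r)$ is of order $\epsilon^2\log\log(1/\epsilon)$. By Section 7.1.1, wedgelet partitions have ideal risk at least $c\epsilon^2\log(1/\epsilon)$.

7.1.3. *What remains.* Our theorems concern representation in the continuum, and we make no claim about minimax estimation from pixel data. We do not know whether the factor $\sqrt{\log N}$ in (1.2) can be removed. Theorem 6.1 treats unions, as does Lemma 2.2 of [5]. Unlike Theorems 5.1–5.3, it does not cover cancellation between atoms.

### 7.2. *Relations to other work.*

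7.2.1. *Approximation theory.* The closest lower bounds are the counting bounds of Donoho [6] and of Grohs, Keiper, Kutyniok and Schäfer [9], and the width inequalities of Temlyakov [18] and of Petrova and Wojtaszczyk [16]. When $N$ exceeds $m^{2\alpha}$ by a power of $m$, (1.4) has the order that counting predicts. Its new content lies at smaller redundancy. Elbrächter and Petersen [8] go beyond entropy bounds for other classes; their main results assume a lower Riesz bound on the dictionary.

Among the constructions, Lemma 2.3 applies the classical nets of Kolmogorov and Tikhomirov [10] block by block. Arias-Castro, Efros and Levi [3] have already noted that quantizing beamlets equally at all scales can be wasteful. Lemma 3.1 is a localized form of the familiar half-derivative smoothing of the Radon transform.

7.2.2. *Cell sampling.* A dictionary may be read as a linear data structure with $N$ cells and $m$ probes; see [7] for that model. Deriving lower bounds from a random subset of cells is the method of Panigrahy, Talwar and Wieder [15] and Larsen [13]. Here it is adapted to approximate spans and applied at many rates at once.

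7.2.3. *Spread families and broadcast channels.* Condition (5.2) is the spread property of Alweiss, Lovett, Wu and Zhang [2]. The removal of groups with a common core follows Kupavskii and Zakharov [11]. Hiding a set in a random sample is the planting device used by Mossel, Niles-Weed, Sun and Zadik [14].

Inequality (4.1) is a strong data processing inequality, in the sense of Ahlswede and Gács [1], for the Z-channel. We claim no novelty for it. Lemma 3.3 has the form of a converse for a degraded broadcast channel; compare [12].

7.2.4. *Dinitz–Elkin–Solomon.* Along a single line, Theorem 6.1 corresponds to the tradeoff between the weight and the hop-diameter of a spanner, proved in [4]. Our theorem is a planar version of that phenomenon, for atoms of arbitrary shape.
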